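# Decoupled Peng's Q(λ): Safe Traces and the Round Complexity of Peng's Fixed Point in Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Peng's Q($\lambda$) (PQL) learns from multi-step trajectories without importance sampling. It computes the value of the best policy that follows the behavior policy $\mu$ with probability $\lambda$ at each step, and it takes about $1+(1-\lambda)H$ iterations, where $H=1/(1-\gamma)$. We show that this trade-off between bias and speed can be improved, and we determine the best one up to logarithmic factors. Our results concern finite discounted MDPs, Markov behavior policies, and fitted (synchronous) iteration.

First, for policy evaluation, we characterize the Markov traces $c$ that converge for every MDP and discount factor: the Retrace condition $c\le\pi/\mu$ needs to hold only in a weighted average. Second, adding one term to the PQL target lengthens its trace and preserves its fixed point. If the improvement step uses only policies with $\pi\le C\mu$, the resulting control iteration converges globally in $\widetilde O(1+H\min\{1-\lambda,\,C(1-\lambda)^2\})$ iterations. Third, for $C\ge2$, this count is optimal up to logarithms among algorithms that access trajectories through regressions of inverse-polynomial accuracy, even if they know $\mu$.

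## 1 Introduction

Multi-step targets carry reward information across many transitions in one update. In *offline* reinforcement learning (RL), these transitions come from a behavior policy, so a long target can be biased or unstable. The standard remedy cuts the trace according to importance ratios (Munos et al., 2016), which requires the behavior probabilities.

Kim and Oh (2026) argue that PQL (Peng and Williams, 1994) suits offline RL because it needs no such probabilities. Its fixed point is the value of a mixture $\lambda\mu+(1-\lambda)\pi$, and they use this bias as a regularizer. They also ask which multi-step operator offline RL should use.

In PQL, one parameter has two jobs. The weight $\lambda$ selects the fixed point, and it also sets the trace length $1/(1-\lambda)$. A faster operator therefore has to stay closer to the behavior policy. This leads to two questions:

<p align="center"><i>How long can an off-policy trace be before the iteration diverges?<br>For a given bias, how fast can any multi-step method be?</i></p>

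We answer the first exactly for policy evaluation, and the second up to logarithms. Our contributions are as follows.

- **Safe traces.** Fitted policy evaluation with Markov traces $c$ converges for all MDPs and discount factors exactly when $\sum_a(c\mu)^2/\pi\le\sum_a c\mu$ at every state (Theorem 1). This region is an ellipsoid circumscribed about the box $0\le c\le\pi/\mu$ of Munos et al. (2016).

- **A faster operator with the same fixed point.** *Decoupled PQL* (DPQL) has a separate trace parameter and uses no importance ratios. Under action coverage $C$, its control iteration converges from every initialization in $\widetilde O(1+H\min\{1-\lambda,C(1-\lambda)^2\})$ iterations. It amplifies sup-norm errors by at most a logarithmic factor more than PQL (Theorem 2). A variant with a delayed critic has small explicit constants (Theorem 4).

- **A matching lower bound.** For $C\ge2$, every algorithm based on regressions of inverse-polynomial accuracy needs this many rounds in the worst case, up to logarithms (Theorem 3).

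For example, at $1-\lambda=1/\sqrt{CH}$, PQL needs order $\sqrt{H/C}$ iterations, while DPQL needs polylogarithmically many.

## 2 Related Work

**Multi-step Operators.** Munos et al. (2016) prove that traces with $c\le\pi/\mu$ give a contraction, and Daley et al. (2023) extend the analysis to history-dependent traces. Harutyunyan et al. (2016) study constant traces $c\equiv\kappa$. They prove convergence of evaluation when $\kappa\max_s\|\pi-\mu\|_1<(1-\gamma)/\gamma$. Tang et al. (2020) relate the iterates of that operator to a Taylor expansion in $\pi-\mu$. Recent work uses conditions of the same two kinds (Ok et al., 2026; Xu et al., 2026).

DPQL is the operator of Harutyunyan et al. applied to the PQL mixture. What is new is the range of traces for which we prove convergence. In most of that range the operator need not be monotone or contractive in the sup norm.

**Bias and Contraction.** Rowland et al. (2020) formulate the trade-off among bias, contraction and variance, and use mixture targets to control it. Kozuno et al. (2021) establish the limit and rate of PQL under a fixed behavior policy. Kim and Oh (2026) add a conservative penalty, and Daley (2026) studies state-action-dependent mixing. Goyal and Grand-Clément (2019) give iteration lower bounds for methods built on the one-step Bellman operator. Our lower bound allows arbitrary targets computed from whole trajectories.

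**Techniques.** Lemma 2 is an elementary form of the Rosenthal–Burkholder inequality (see Pinelis, 1994). Theorem 4 combines the reduced-discount subproblems of Efroni et al. (2018) with a discrete version of the Picard argument for backward stochastic differential equations (Pardoux and Peng, 1990). Kerimkulov et al. (2020) apply that argument to policy iteration for diffusions. Our regression model is a conditional form of statistical queries (Kearns, 1998). Hiding latent states behind random observations follows Foster et al. (2022) and Jia et al. (2024).

## 3 Preliminaries

### 3.1 Markov Decision Process

We consider a finite MDP with transition kernel $P$, rewards $r(s,a)\in[0,1]$ and discount $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$. The symbol $\|\cdot\|$ denotes the sup norm and its operator norm.

For a state function $V$, let $PV(s,a)=\sum_{s'}P(s'|s,a)V(s')$. For real or complex weights $\nu(a|s)$, let
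$$\nu Q(s)=\sum_a\nu(a|s)Q(s,a),\qquad P^\nu Q=P(\nu Q).$$
Thus $\|P^\nu\|\le\max_s\sum_a|\nu(a|s)|$. The value $Q^\pi$ of a policy $\pi$ solves $Q=r+\gamma P^\pi Q$.

### 3.2 Off-policy Operators

Trajectories follow a stationary Markov policy $\mu$. A *trace* is a function $c(s,a)\ge0$ with $\sum_a\mu(a|s)c(s,a)\le1$ for all $s$. Writing $c_t=c(s_t,a_t)$, the associated operator is
$$\mathcal R_c^\pi Q=Q+\mathbb E_\mu\sum_{t\ge0}\gamma^tc_1\cdots c_t\big(r_t+\gamma\pi Q(s_{t+1})-Q(s_t,a_t)\big).$$
It fixes $Q^\pi$. With $\nu=c\mu$, its linear part is
$$M=\gamma(I-\gamma P^\nu)^{-1}(P^\pi-P^\nu).\tag{1}$$
For $\kappa\in[0,1]$, we write
$$\beta_\kappa=\frac{\gamma(1-\kappa)}{1-\gamma\kappa},\qquad\text{so that}\qquad\frac1{1-\beta_\kappa}=1+\gamma(1-\kappa)H.$$
This is the contraction rate of *on-policy* evaluation with trace $\kappa$.

### 3.3 Offline RL

An improvement map $\Phi$ turns the action values $Q(s,\cdot)$ into a state value $\Phi Q(s)$.

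**Assumption 1 (Action Coverage).** For all $Q,Q'$ there is a policy $\pi\le C\mu$ with $\Phi Q-\Phi Q'=\pi(Q-Q')$. Here $C\in[1,\infty]$, and $C=\infty$ places no restriction on $\pi$.

The main example is the maximum over actions of behavior probability at least $1/C$. Another is
$$\Phi Q(s)=\max_{\pi\le C\mu}\{\pi Q(s)-\Omega_s(\pi)\}$$
for a continuous penalty $\Omega_s$, such as the $\chi^2$ penalty in the analysis of Kim and Oh (2026). In both cases, $\Phi Q-\Phi Q'$ lies between the averages of $Q-Q'$ under the two maximizers, so a convex combination of them satisfies the assumption. We assume nothing about state coverage.

Fix $\lambda\in[0,1)$, and put
$$\theta=1-\lambda,\qquad\Psi Q=\lambda\,\mu Q+\theta\,\Phi Q.$$
*Peng's fixed point* $Q^*_\lambda$ is the unique solution of $Q=r+\gamma P\Psi Q$. When $\Phi$ is the maximum over all actions, it equals $\max_\pi Q^{\lambda\mu+\theta\pi}$.

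## 4 Decoupled PQL

We first separate the trace from the mixture weight. We then determine how long the trace can be, and compare the resulting rate with a lower bound. Proofs of the theorems are in the appendices.

### 4.1 Towards Longer Traces

For a trace parameter $\kappa\in[0,1)$, define the DPQL operator
$$\mathcal T_{\lambda,\kappa}Q=Q+(I-\gamma\kappa P^\mu)^{-1}(r+\gamma P\Psi Q-Q).\tag{2}$$
It is the conditional mean, given $(s_t,a_t)$, of the target
$$G_t=r_t+\gamma\big[\theta\,\Phi Q(s_{t+1})+\kappa G_{t+1}-(\kappa-\lambda)Q(s_{t+1},a_{t+1})\big].\tag{3}$$
At $\kappa=\lambda$ the last term vanishes, and (3) is the PQL target.

**Proposition 1.** *The unique fixed point of $\mathcal T_{\lambda,\kappa}$ is $Q^*_\lambda$. For every constant $x$, $\mathcal T_{\lambda,\kappa}(Q^*_\lambda+x)=Q^*_\lambda+\beta_\kappa x$.*

Both claims follow directly from (2). In particular, PQL needs $\Theta(1+\theta H)$ iterations to halve a constant error. Taking $\kappa>\lambda$ removes such errors faster. However, it gives the last term of (3) a negative coefficient, and other errors may then grow.

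### 4.2 Theoretical Analysis

Our first theorem identifies when this growth occurs. We use the conventions $0/0=0$ and $x/0=\infty$ for $x>0$.

**Theorem 1 (Characterization of Safe Traces).** *Let $\nu=c\mu$, and consider the condition*
$$\sum_a\frac{\nu(a|s)^2}{\pi(a|s)}\le\sum_a\nu(a|s)\qquad\text{for all }s.\tag{4}$$

*(a) Suppose (4) holds, and let $\kappa=\min_s\sum_a\nu(a|s)$. For every $P$, $r$, $\gamma$, $Q$ and $j\ge0$,*
$$\|(\mathcal R_c^\pi)^{j+1}Q-Q^\pi\|\le4H\beta_\kappa^{j/2}\|Q-Q^\pi\|.$$

*(b) Suppose (4) fails at some state. For every $\gamma$ sufficiently close to $1$, there is a finite MDP, using that state's $\pi$, $\mu$ and $c$ everywhere, on which the iterates diverge exponentially from some $Q$.*

The theorem gives an exact local threshold for greedy control.

**Corollary 1.** *Let $\Phi$ be the maximum over actions. Suppose that $Q^*_\lambda$ has a unique greedy action at each state, with behavior probability at least $q\in(0,1)$. If*
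$$1-\kappa\ \ge\ \frac{\theta^2}{\theta+\lambda q/(1-q)},\tag{5}$$
*then DPQL started near $Q^*_\lambda$ has error $O(\beta_\kappa^{j/2})$. If (5) fails, $Q^*_\lambda$ is linearly unstable for some such MDP and discount.*

With two equally likely actions, (5) reads $1-\kappa\ge(1-\lambda)^2$. Thus the fixed point of PQL with $\lambda=0.9$ supports the trace $\kappa=0.99$. As $q\to0$, (5) becomes $\kappa\le\lambda$. *PQL therefore has the longest constant trace that is safe without coverage.*

Global convergence is harder, because the greedy policy changes between iterations. The next theorem shows that a polylogarithmic margin is enough.

**Theorem 2 (Global Convergence in Control).** *Suppose Assumption 1 holds. Let $p$ be the smallest even integer with $p\ge\log(12H)$, let $L=5\cdot10^7p^3$, and set*
$$1-\kappa=\min\big\{\theta,\ \max\{LC\theta^2,\,1/H\}\big\}.$$
*If $\|Q_j-\mathcal T_{\lambda,\kappa}Q_{j-1}\|\le\varepsilon$ for all $j\ge1$, then*
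$$\|Q_j-Q^*_\lambda\|\le(1+128\,p\,\theta H)\left(e^{-j/(1+4(1-\kappa)H)}\|Q_0-Q^*_\lambda\|+\varepsilon\right).$$

To compare DPQL with other methods, we use the following model. A *marked episode* is a behavior trajectory over times $0,\dots,T+T'$, with time $T$ marked. Here $T$ and $T'$ are independent, and each equals $t\ge0$ with probability $(1-\gamma)\gamma^t$.

A *query* is any measurable function $g$ of the marked episode with values in $[-1,1]$. An *$\eta$-accurate answer* is a function within $\eta$ of $\mathbb E[g\mid s_T,a_T]$ at every reachable pair. A *$K$-round algorithm* submits $K$ adaptive batches of queries, with any finite bound on the batch size. It may randomize, use unlimited computation, and know $\mu$. States are points of a known observation space, of which finitely many are reachable.

**Theorem 3 (Lower Bound on the Number of Rounds).** *Let $\Phi$ be the maximum over actions, $C\in[2,\infty)$, $\eta\in(0,1)$, and*
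$$1\le K\le\frac{H\min\{\theta,\,C\theta^2\}}{200\log(8H/\eta)}.$$
*For every $K$-round algorithm, there are a two-action MDP with $\mu\equiv(1-1/C,\,1/C)$ and $\eta$-accurate answers with the following properties.*

1. *At each initial state, one action has $Q^*_\lambda\ge H/2$, and the other has value $0$ under every policy.*
2. *The output policy selects the action of value $0$ with probability at least $0.49$.*

*Consequently, no $K$-round algorithm guarantees $\|\widehat Q-Q^*_\lambda\|<H/4$ with probability above $0.51$.*

**Discussion of Theorems 2 and 3.** Each DPQL iteration is one query: replace $\gamma$ in (3) by the indicator that the episode continues, truncate after $O(H\log H)$ steps, and rescale. From $Q_0=0$, Theorem 2 keeps the iterates and targets polynomially bounded in $H$. A sufficiently small inverse-polynomial $\eta$ therefore suffices for error below $H/4$. For $C\ge2$, the worst-case number of rounds needed to reach this error is thus
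$$\widetilde\Theta\big(1+H\min\{1-\lambda,\ C(1-\lambda)^2\}\big).$$

PQL is optimal up to logarithms when $(1-\lambda)C\ge1$. Otherwise, a budget of $K$ rounds lets DPQL use a mixture weight $\theta\approx\sqrt{K/(CH)}$, where PQL can use only $\theta\approx K/H$. Knowing the importance ratios improves this by at most logarithmic factors.

### 4.3 Proposed Algorithm

The constant in Theorem 2 is large. Algorithm 1 avoids it by bootstrapping from a delayed copy $W$ of the critic.

> **Algorithm 1: Decoupled Peng's Q($\lambda$)**
>
> **Require:** trajectories, improvement map $\Phi$, parameters $\lambda$ and $\kappa$, period $J$
>
> 1. Initialize $Q\leftarrow Q_0$ and $W\leftarrow Q_0$.
> 2. **For** $j=1,2,\dots$:
> 3. &emsp;Compute backwards along each trajectory, with $(s',a')=(s_{t+1},a_{t+1})$,
> $$G_t=r_t+\gamma(1-\kappa)\big[\lambda W(s',a')+\theta\,\Phi W(s')\big]+\gamma\kappa\big[G_{t+1}+\theta\big(\Phi Q(s')-Q(s',a')\big)\big].$$
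> 4. &emsp;Replace $Q$ by the regression of $G_t$ on $(s_t,a_t)$.
> 5. &emsp;If $J$ divides $j$, set $W\leftarrow Q$.

For $J=1$, Line 3 equals (3). The algorithm uses no behavior probabilities beyond any that appear in $\Phi$.

**Theorem 4 (Delayed Bootstrapping).** *Suppose Assumption 1 holds, $1-\kappa\ge8(C-1)\theta^2$, and $J\ge\frac32\log_2(2H)$. Suppose each regression in Algorithm 1 has sup-norm error at most $\varepsilon$. After $mJ$ iterations,*
$$\|W-Q^*_\lambda\|\le e^{-m/(2+2(1-\kappa)H)}\|Q_0-Q^*_\lambda\|+2\big(1+(1-\kappa)H\big)(1+\sqrt H)\,\varepsilon.$$

## 5 Conclusion

In fitted policy evaluation, a Markov trace is safe exactly when it satisfies the averaged Retrace condition (4). Under action coverage, the extra freedom lets PQL use longer traces without changing its fixed point. The resulting number of regression rounds is optimal up to logarithms.

The analysis has three limitations. First, it treats fitted iteration with sup-norm errors, and does not cover asynchronous stochastic updates or arbitrary function approximation. Second, the behavior policy must be Markov, and the global speedup requires $(1-\lambda)C\ll1$. Third, we do not know whether undelayed greedy control needs a logarithmic margin over (5). We have not evaluated the method experimentally.

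## A Proof of Technical Lemmas for Theorems

In both appendices, $k=1-\kappa$, and $\|X\|_p$ is the $L^p$ norm of a random variable.

**Lemma 1 (Error Recursion).** *Under Assumption 1, for each $Q$ there is a policy $\pi\le C\mu$ such that*
$$\mathcal T_{\lambda,\kappa}Q-Q^*_\lambda=M_\pi(Q-Q^*_\lambda),\qquad M_\pi=\gamma(I-\gamma\kappa P^\mu)^{-1}P^{k\mu+\theta(\pi-\mu)}.$$

*Proof.* Let $E=Q-Q^*_\lambda$. By Assumption 1, $r+\gamma P\Psi Q-Q=\gamma P^{\lambda\mu+\theta\pi}E-E$. Substitute this into (2), and use $\lambda\mu+\theta\pi-\kappa\mu=k\mu+\theta(\pi-\mu)$. ∎

**Lemma 2 (Moment Bound).** *Let $p\ge2$ be even, and let $b,\sigma,u>0$. Let $d_1,\dots,d_T$ be martingale differences with $|d_t|\le bU_t$ and $\mathbb E[d_t^2\mid\mathcal F_{t-1}]\le\sigma^2U_t^2$. Suppose $U_t\ge0$ is $\mathcal F_{t-1}$-measurable and $\|U_t\|_p\le u$. Then*
$$\Big\|\sum_{t\le T}d_t\Big\|_p\le e\,u\max\{\sigma\sqrt{pT},\,pb\}.$$

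*Proof.* Let $y=u\max\{\sigma\sqrt{pT},pb\}$, and let $S_t$ be the partial sums. Suppose $\|S_{t-1}\|_p\le Y$ with $Y\ge y$. In the binomial expansion of $(S_{t-1}+d_t)^p$, the linear term has mean zero. Hölder's inequality then gives
$$\mathbb ES_t^p\le Y^p+\sum_{l=2}^p\frac{p^l}{l!}\sigma^2b^{l-2}u^lY^{p-l}\le Y^p\Big(1+\frac{p^2\sigma^2u^2}{y^2}\Big)\le Y^p\Big(1+\frac pT\Big).$$
Starting from $Y=y$, we obtain $\mathbb ES_T^p\le e^py^p$. ∎

Products of the matrices $M_\pi$ assign signed weights to trajectories. The next lemma is the main step in Theorem 2. It shows that, over a block of about $p/k$ time steps, the negative weights have exponentially small total mass.

**Lemma 3 (Signed Weights).** *Let $p\ge4$ be even, $L=5\cdot10^7p^3$, and $0<k\le1/16$. For $t,i\ge1$, let $\xi_{t,i}$ be $\mathcal F_t$-measurable, with*
$$\mathbb E[\xi_{t,i}\mid\mathcal F_{t-1}]=0,\qquad|\xi_{t,i}|\le1/L,\qquad\mathbb E[\xi_{t,i}^2\mid\mathcal F_{t-1}]\le k/L.$$
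*Define $v_0(i)=\mathbf 1\{i=0\}$, $v_t(0)=\kappa^t$, and*
$$v_t(i)=\kappa v_{t-1}(i)+(k+\xi_{t,i})v_{t-1}(i-1)\qquad(t,i\ge1).$$
*Then, for all $z\in[1,2]$ and $t\ge0$,*
$$\mathbb E\sum_iz^i|v_t(i)|\le17p\,(\kappa+kz)^t(1+3e^{-p})^t.$$

*Proof.* Let $T=\lceil p/k\rceil$, so that $p\le kT\le p+1$. For $x\in(0,16]$, put
$$g(x)=\kappa+kx,\qquad v^x_t(i)=x^iv_t(i)/g(x)^t.$$
The mean $m^x_t(i)$ of $v^x_t(i)$ is the probability that a $\mathrm{Binomial}(t,kx/g(x))$ variable equals $i$.

*Step 1: fluctuations.* We claim that
$$\|v^x_t(i)-m^x_t(i)\|_p\le\delta:=\frac1{19e\sqrt p}\qquad\text{for all }i\text{ and all }t\le T.\tag{6}$$
In particular, $\|v^x_t(i)\|_p\le2$. We use induction on $t$, the case $t=0$ being trivial. Unrolling the recursion gives
$$v^x_t(i)-m^x_t(i)=\sum_{n=1}^t\ \frac x{g(x)}\sum_{l=1}^im^x_{t-n}(i-l)\,v^x_{n-1}(l-1)\,\xi_{n,l}.$$
The terms indexed by $n$ are martingale differences. By the conditional Minkowski inequality, they satisfy the hypotheses of Lemma 2 with $b=1/L$, $\sigma^2=k/L$ and
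$$U_n=\frac x{g(x)}\sum_lm^x_{t-n}(i-l)\,|v^x_{n-1}(l-1)|.$$
Since $x/g(x)\le16$, the induction hypothesis gives $\|U_n\|_p\le32$. Lemma 2 bounds the left side of (6) by $32e\,p\sqrt{2/L}\le\delta$.

*Step 2: negative parts.* Fix $1\le i\le8p$, and choose $x=i\kappa/(k(T-i))$. Since $T\ge16p$, we have $x\le2i/(kT)\le16$.

With this choice, $m^x_T$ is the law $\mathrm{Binomial}(T,i/T)$, which has mode $i$ and variance at most $i$. By Chebyshev's inequality, it puts mass at least $3/4$ on at most $5\sqrt i$ integers. Hence
$$m:=m_T^x(i)\ge\frac3{20\sqrt i}\ge\frac1{19\sqrt p}.$$
Every real $y$ satisfies $\max\{-y,0\}\le|y-m|^p/m^{p-1}$. By (6), the negative part of $v_T^x(i)$ has mean at most $me^{-p}$. Undoing the scaling,
$$\mathbb E|v_T(i)|\le(1+2e^{-p})\,\mathbb Ev_T(i).$$
This also holds for $i=0$.

*Step 3: large indices.* For $t\le T$, (6) with $x=4$ gives
$$\sum_{i>8p}z^i\,\mathbb E|v_t(i)|\le2e^{3(p+1)}2^{-8p}\le e^{-p}.$$

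*Step 4: concatenation.* Write $|v|_z=\sum_iz^i|v(i)|$. Since $\sum_iz^i\mathbb Ev_T(i)=g(z)^T\ge1$, Steps 2 and 3 give
$$\mathbb E|v_T|_z\le(1+3e^{-p})g(z)^T.$$
For $t\le T$, Step 3 and (6) with $x=z$ give
$$\mathbb E|v_t|_z\le2(8p+1)g(z)^t+e^{-p}\le17p\,g(z)^t.$$
By linearity, $v_{t+n}(i)=\sum_lv_t(l)\,v^{(t,l)}_n(i-l)$, where $v^{(t,l)}$ is built from the shifted array $\xi_{t+\cdot,\,l+\cdot}$. Conditionally on $\mathcal F_t$, this array satisfies the same hypotheses. Also,
$$|v_{t+n}|_z\le\sum_lz^l|v_t(l)|\,|v_n^{(t,l)}|_z.$$
Apply the first bound to each full block of length $T$, and the second bound to the remainder. ∎

## B Proof of Theorems

### B.1 Theorem 1 and Corollary 1

For complex $z$, define the weights $y_z=(1-z)\nu+z\pi$. By (1),
$$I-zM=(I-\gamma P^\nu)^{-1}(I-\gamma P^{y_z}).\tag{7}$$

**Part (a).** Fix a state $s$, and let $\kappa_s=\sum_a\nu(a|s)$. Under (4), $\nu$ vanishes wherever $\pi$ does. By the Cauchy–Schwarz inequality and (4),
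$$\begin{aligned}
\Big(\sum_a|y_z|\Big)^2\le\sum_a\frac{|y_z|^2}{\pi}
&=|1-z|^2\sum_a\frac{\nu^2}\pi+2\kappa_s\operatorname{Re}\big(\bar z(1-z)\big)+|z|^2\\
&\le\kappa_s+(1-\kappa_s)|z|^2.
\end{aligned}$$
If $\kappa=1$, then (4) forces $\nu=\pi$, and $M=0$. Otherwise, for $|z|\le\beta_\kappa^{-1/2}$, the last expression is at most $\kappa+(1-\kappa)/\beta_\kappa=1/\gamma$. Thus $\|\gamma P^{y_z}\|\le\sqrt\gamma$ on this disc.

By (7), the function
$$(I-zM)^{-1}M=\gamma(I-\gamma P^{y_z})^{-1}(P^\pi-P^\nu)$$
is analytic on the disc, with norm at most $2/(1-\sqrt\gamma)\le4H$. Its $j$-th Taylor coefficient is $M^{j+1}$. Cauchy's estimate gives $\|M^{j+1}\|\le4H\beta_\kappa^{j/2}$.

**Part (b).** Use the weights of a state where (4) fails. For $z=e^{\mathrm i\varphi}$ and $t=1-\cos\varphi$,
$$\sum_a|y_z(a)|=\sum_a\sqrt{\pi(a)^2+2t\,\nu(a)\big(\nu(a)-\pi(a)\big)}.$$
This equals $1$ at $t=0$. Its right derivative there is $\sum_a\nu^2/\pi-\sum_a\nu>0$, possibly infinite. By continuity, there is a $z$ with $0<|z|<1$ and $\Gamma:=\sum_a|y_z(a)|>1$.

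Fix any $\gamma\in(1/\Gamma,1)$, and put
$$u_a=\frac{\overline{y_z(a)}}{\gamma\Gamma|y_z(a)|},$$
with $u_a=0$ if $y_z(a)=0$. Then $|u_a|<1$ and $\gamma\sum_ay_z(a)u_a=1$.

For large $N$, each $u_a$ is a convex combination of the $N$-th roots of unity. So $u_a=\mathbb E\,\omega^{Z_a}$, where $\omega$ is a primitive $N$-th root and $Z_a$ is a random element of $\mathbb Z_N$. Let the states be $\mathbb Z_N$, let action $a$ move $s$ to $s+Z_a$, and take any rewards.

The nonzero function $f(s,a)=u_a\omega^s$ satisfies $\gamma P^{y_z}f=f$. By (7), $Mf=f/z$. Either the real part or the imaginary part of $f$ is an initial error that grows exponentially. ∎

**Corollary 1.** Near $Q^*_\lambda$, the greedy actions $a^*(s)$ do not change. There, $\mathcal T_{\lambda,\kappa}=\mathcal R^\pi_c$ with $c\equiv\kappa$ and $\pi=\lambda\mu+\theta\delta_{a^*}$.

Let $q_s=\mu(a^*(s)|s)$. If $q_s=1$, then (4) holds at $s$. Otherwise,
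$$\sum_a\frac{\mu^2}\pi=\frac{1-q_s}\lambda+\frac{q_s^2}{\lambda q_s+\theta},$$
and (4) says that $\kappa$ is at most the reciprocal of this sum. Rearranging gives (5) with $q_s$ in place of $q$.

The right side of (5) is nonincreasing in $q$, so part (a) applies. It also keeps a sufficiently small initial error inside the neighborhood.

For the converse, use the MDP of part (b) with two actions, $\mu(1)=q$ and $r(s,a)=\mathbf 1\{a=1\}$. Then $Q^*_\lambda-r$ is constant, so action $1$ is uniquely greedy. The linearization at $Q^*_\lambda$ has the eigenvalue $1/z$, which lies outside the unit disc. ∎

### B.2 Theorem 2

Let $E_j=Q_j-Q^*_\lambda$. By Lemma 1, $E_j=M_{\pi_j}E_{j-1}+\epsilon_j$, with $\pi_j\le C\mu$ and $\|\epsilon_j\|\le\varepsilon$.

If $k=\theta$, then $\|M_{\pi_j}\|\le\beta_\lambda\le1-1/(1+\theta H)$. The claim follows by summing a geometric series.

Now suppose $k<\theta$. Then $k\ge1/H$ and $LC\theta^2\le k<\theta$. In particular, $k<\theta\le C\theta<1/L$. Setting $\epsilon_0=E_0$, we have
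$$E_j=\epsilon_j+\sum_{i=1}^jM_{\pi_j}\cdots M_{\pi_{j-i+1}}\,\epsilon_{j-i}.\tag{8}$$

Fix $j$ and a pair $X_0=(s,a)$. Let $X_t=(s_t,a_t)$ follow $\mu$ for $t\ge1$, with natural filtration $\mathcal F_t$. Define
$$\xi_{t,i}=\theta\left(\frac{\pi_{j-i+1}(a_t|s_t)}{\mu(a_t|s_t)}-1\right)\quad(i\le j),\qquad\xi_{t,i}=0\quad(i>j).$$
These variables have conditional mean zero, absolute value at most $C\theta\le1/L$, and conditional second moment at most $C\theta^2\le k/L$. So Lemma 3 applies.

Expanding the resolvent in Lemma 1 gives
$$M_{\pi_{j-i+1}}f(X_0)=\mathbb E\sum_{t\ge1}\gamma^t\kappa^{t-1}(k+\xi_{t,i})f(X_t).$$
The weights of Lemma 3 have the explicit form
$$v_t(i)=\sum_{1\le t_1<\dots<t_i\le t}\kappa^{t-i}\prod_{l=1}^i(k+\xi_{t_l,l}).$$
The Markov property therefore yields
$$M_{\pi_j}\cdots M_{\pi_{j-i+1}}f(X_0)=\sum_{t\ge1}\gamma^t\,\mathbb E\big[v_{t-1}(i-1)(k+\xi_{t,i})f(X_t)\big].\tag{9}$$

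Let $z=1+1/(4kH)\le5/4$ and $\Delta=z^{-j}\|E_0\|+\varepsilon$. Then $\|\epsilon_{j-i}\|\le z^i\Delta$ for $0\le i\le j$. Also, $\mathbb E[|k+\xi_{t,i}|\mid\mathcal F_{t-1}]\le k+2\theta\le3\theta$. Combining (8) and (9),
$$|E_j(X_0)|\le\Delta\Big(1+3\theta z\sum_{t\ge1}\gamma^t\,\mathbb E\sum_iz^i|v_{t-1}(i)|\Big).$$

Here $\kappa+kz=1+1/(4H)$ and $3e^{-p}\le1/(4H)$. By Lemma 3, the sum over $t$ is at most
$$17p\sum_{t\ge1}e^{-t/(2H)}\le34pH.$$
Thus $\|E_j\|\le(1+128p\theta H)\Delta$. Finally, $z^{-j}\le e^{-j/(1+4kH)}$. ∎

### B.3 Theorem 3

The hypothesis implies $\theta H\ge200$. Let $D=\lfloor\theta H/16\rfloor\ge\theta H/32$.

**The latent MDP.** A latent state consists of a level $h\in\{\mathrm{start},0,\dots,D\}$ and a bit $b$. The actions are $0$ and $1$, with $\mu(1)=1/C$.

- An episode begins at level $\mathrm{start}$ with a uniform bit $b$. Action $a$ leads to level $0$ with bit $b\oplus a$. The bit then stays fixed.
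- From $0\le h<D$, the next level is $\max\{0,h+a-\zeta\}$, where $\zeta\sim\mathrm{Bernoulli}(1/C+\theta/4)$ is independent.
- Level $D$ is absorbing. The reward is $1$ at $(D,1)$ and $0$ elsewhere.

Under the mixture $\lambda\mu+\theta\delta_1$, the level has drift at least $\theta/4$. So it reaches $D$ from $0$ in expected time at most $4D/\theta\le H/4$. Since $\gamma^t\ge1-t/H$, the initial action that leads to bit $1$ has $Q^*_\lambda\ge3H/4-1\ge H/2$. The other action has value $0$ under every policy.

**Behavior episodes rarely climb far.** Put
$$\alpha=\log(1+C\theta/4),\qquad\ell=1+\frac{\log(8H/\eta)}\alpha,\qquad R_i=\{h\in\{0,\dots,D\}:h\ge D-i\ell\}.$$
Since $\alpha\ge\min\{C\theta,1\}/5$, we have $\ell\le6\log(8H/\eta)/\min\{C\theta,1\}$. Hence $K\ell\le0.03\,\theta H<D$, and $0\notin R_K$.

We claim that, for $1\le i\le K$ and $h\notin R_i$,
$$\Pr\big(\text{the episode visits }R_{i-1}\ \big|\ h_T=h,\,b_T,\,a_T\big)\le\eta/4.\tag{10}$$
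Under $\mu$,
$$\mathbb Ee^{\alpha(a-\zeta)}\le\exp\Big((e^\alpha-1)\big(1/C-(1/C+\theta/4)e^{-\alpha}\big)\Big)=1.$$

A visit after time $T$ requires a run of consecutive increments $a-\zeta$ with sum above $\ell-1$, beginning at some time $T+u$ with $u\ge1$. The episode lasts until time $T+u$ with probability $\gamma^u$. By the maximal inequality for nonnegative supermartingales, such a visit has probability at most
$$\sum_{u\ge1}\gamma^ue^{-\alpha(\ell-1)}\le\eta/8.$$

For visits before time $T$, we may assume $h\ne\mathrm{start}$. Consider the behavior chain terminated with probability $1-\gamma$ after each step. Let $N_h$ count its visits to $h$, and let $N_h'$ count those that follow a visit to $R_{i-1}$. The conditional probability of an earlier visit is $\mathbb EN_h'/\mathbb EN_h$.

The chain must pass through $h$ before it reaches $R_{i-1}$. By the strong Markov property,
$$\mathbb EN'_h\le\Pr(\text{hit }h)\,\Pr\nolimits_h(\text{hit }R_{i-1})\,\mathbb E_hN_h\le(\eta/8)\,\mathbb EN_h.$$
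This proves (10).

**Hiding the bit.** Give each latent state $(h,b)$ a list of $N$ names $w_{h,b,1},\dots,w_{h,b,N}$. All names are independent and uniform on $[0,1]$. On each visit, draw a fresh uniform index $m$ and show the state $(h,w_{h,b,m})$. The names are almost surely distinct, so this defines a finite MDP with the same values.

We now define *ideal answers* such that the answers of round $i$ depend only on the algorithm's random seed and the names at levels in $R_i$. Inductively, a query $g$ of round $i$ is determined by the seed and the names at levels in $R_{i-1}$.

Let $F(h,b,w,a)$ be the conditional mean of $g$ given level $h$, bit $b$ and action $a$ at the marked time, with two changes:

- the marked position receives the name $w$;
- every other position at a level outside $R_{i-1}$ receives a fresh uniform name.

The ideal answer at $((h,w),a)$ is $F(h,1,w,a)$ if $h\in R_i$ and $w$ is a name of $(h,1)$. Otherwise it is $F(h,0,w,a)$. This answer has the required dependence.

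**Accuracy of the ideal answers.** Flipping all bits preserves the law of the levels and actions, and rewards vanish outside $R_0$. So (10) gives
$$|F(h,1,w,a)-F(h,0,w,a)|\le\eta/2\qquad(h\notin R_i).$$

It remains to compare $F$ with the true regression at a pair $((h,w_{h,b,m}),a)$. Condition on the seed, the names at levels in $R_{i-1}$, and $w_{h,b,m}$. The true regression is a function of the remaining names, which are independent.

Its mean differs from $F(h,b,w_{h,b,m},a)$ by at most twice the probability that two positions of the episode share an index. This bound does not depend on $g$, and it tends to $0$ as $N\to\infty$.

Let $\Lambda<\infty$ bound the expected episode length conditional on any marked latent state and action. Changing one name changes the regression by at most $2\Lambda/N$, and there are at most $2(D+2)N$ names. By McDiarmid's inequality, the regression deviates from its mean by more than $\eta/4$ with probability at most
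$$2\exp\Big(-\frac{\eta^2N}{64(D+2)\Lambda^2}\Big).$$
Take a union bound over the $4(D+2)N$ pairs and all queries. For large $N$, all ideal answers are $\eta$-accurate with probability at least $0.99$.

**The output.** Under the ideal answers, the output policy is independent of the names at level $\mathrm{start}$. Averaged over those names, it selects the action of value $0$ with probability exactly $1/2$.

Let the actual answer be the ideal one when that is $\eta$-accurate, and the exact regression otherwise. The error probability is then at least $0.49$ on average over the names, and hence for some fixed choice of them.

For the last assertion, apply this result to the policy that is greedy for $\widehat Q$. That policy selects the correct initial action whenever $\|\widehat Q-Q^*_\lambda\|<H/4$. ∎

### B.4 Theorem 4

Fix one period, and let $W$ be its delayed critic. Let $S$ be the unique solution of
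$$S=r+\gamma P(k\Psi W+\kappa\Psi S).$$
Since $\Psi$ is nonexpansive, $\|S-Q^*_\lambda\|\le\beta_\kappa\|W-Q^*_\lambda\|$.

Within the period, an exact regression maps $Q$ to
$$(I-\gamma\kappa P^\mu)^{-1}\Big(r+\gamma P\big[k\Psi W+\kappa\theta(\Phi Q-\mu Q)\big]\Big),$$
and this map fixes $S$.

Let $\tau$ be independent of the behavior trajectory, with $\Pr(\tau\ge t)=(\gamma\kappa)^t$. Put $n=\mathbb E\tau\le\min\{H,\kappa/k\}$ and $\sigma^2=(C-1)\theta^2\le k/8$. Define the seminorm
$$\|f\|_*^2=\max_{s_0,a_0}\mathbb E\sum_{t=1}^\tau\operatorname{Var}_{a\sim\mu(\cdot|s_t)}f(s_t,a).$$
It satisfies $\|f\|_*\le\sqrt n\,\|f\|$.

By Assumption 1, an exact regression turns the error $E=Q-S$ into
$$E'(s_0,a_0)=\mathbb EY,\qquad Y=\sum_{t=1}^\tau h(s_t),\qquad h=\theta(\pi-\mu)E,$$
for some $\pi\le C\mu$. The Cauchy–Schwarz inequality gives $h(s)^2\le\sigma^2\operatorname{Var}_\mu E(s,\cdot)$. Applying it again,
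$$\|E'\|\le\max_{s_0,a_0}\mathbb E\sum_{t=1}^\tau|h(s_t)|\le\sigma\sqrt n\,\|E\|_*.\tag{11}$$

Now reveal the continuation indicators, states and actions in time order. Revealing $a_t$, for $t\le\tau$, changes the conditional mean of $Y$ by $E'(s_t,a_t)-\mu E'(s_t)$. Martingale increments are orthogonal, so $\|E'\|_*^2\le\max_{s_0,a_0}\mathbb EY^2$. By (11),
$$\mathbb EY^2=\mathbb E\sum_{t=1}^\tau\big(h(s_t)^2+2h(s_t)E'(s_t,a_t)\big)\le\sigma^2(1+2n)\|E\|_*^2\le\tfrac14\|E\|_*^2.$$
Each regression therefore at least halves the seminorm, and its error adds at most $\sqrt n\,\varepsilon$.

The period starts at $Q=W$, and $\|W-S\|\le2\|W-Q^*_\lambda\|$. Use the halving for $J-1$ steps and (11) for the last step. Since $\sigma n\le\sqrt{H/8}$ and $2^J\ge(2H)^{3/2}$, the next delayed critic $W^+$ satisfies
$$\|W^+-S\|\le\sigma n\big(2^{1-J}\|W-S\|+2\varepsilon\big)+\varepsilon\le\frac{\|W-Q^*_\lambda\|}{2H}+(1+\sqrt H)\varepsilon.$$
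Because $1-\beta_\kappa\ge\max\{1/H,\,1/(1+kH)\}$, we obtain
$$\|W^+-Q^*_\lambda\|\le\Big(1-\frac1{2(1+kH)}\Big)\|W-Q^*_\lambda\|+(1+\sqrt H)\varepsilon.$$
Iterating over $m$ periods proves the theorem. ∎
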